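# Sharp lower bounds for algorithms of randomized extended Kaczmarz and Gauss-Seidel type

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how well $A^\dagger b$ can be approximated, starting from zero, from $k$ rows and $k$ columns drawn independently with probabilities proportional to their squared norms. If the $r\ge2$ nonzero singular values of $A$ are equal, the randomized extended Kaczmarz and Gauss-Seidel algorithms have relative mean square error $(1+k/r)\rho^k$, where $\rho=1-1/r$. We show that this is exactly the best worst-case error of linear methods with prescribed coefficients. It is also best to leading order for adaptive methods based on inner products of $s=o(r)$ stored vectors, provided $k=o(r\sqrt{r/s})$. For unrestricted methods the optimal prefactor of $\rho^k$ is exactly $2-\rho^k$. For methods that maintain $s$ linear combinations of the sampled rows, with $2\le s=o(r)$ and $k=o(r^2/s)$, it is asymptotic to $1+\min\{k/r,\ln(r/s)\}$. We also give upper bounds for all matrices whose prefactors are free of the condition number. The lower bounds range over systems of arbitrary size and residual.

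**Key words.** randomized extended Kaczmarz algorithm, randomized extended Gauss-Seidel algorithm, pseudoinverse solution, lower bounds, limited memory

**AMS subject classifications.** 65F10, 65F20, 68Q25

## 1. Introduction

The randomized extended Kaczmarz (REK) algorithm [15] and the randomized extended Gauss-Seidel (REGS) algorithm [9] approximate the pseudoinverse solution $x_\star=A^\dagger b$ of
$$Ax=b,\qquad A\in\mathbb R^{m\times n},\quad b\in\mathbb R^m,\tag{1.1}$$
even when the system is inconsistent and rank-deficient. In iteration $t$ they read a column $a_{j_t}$ and a row $\tilde a_{i_t}^T$. All indices are independent, with probabilities $\|a_j\|^2/\|A\|_F^2$ and $\|\tilde a_i\|^2/\|A\|_F^2$. Every method in this paper uses this sampling.

Let $\sigma_1\ge\dots\ge\sigma_r$ be the nonzero singular values, with $r\ge2$, and put
$$\mu=\sigma_r^2/\|A\|_F^2,\qquad \rho=1-\mu,\qquad\kappa=\sigma_1/\sigma_r.$$
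Du analyzed two variants, REK-S and REGS-E. For the zero start, his preprint [4] states
$$\mathbb E\|x^k-x_\star\|^2\le\rho^k\|x_\star\|^2+\frac{\rho^k(1-\rho^k)}{\sigma_r^2}\|Ax_\star\|^2.\tag{1.2}$$
This contains a summation error (see section 2). The correct bound, given in the journal version [5], is
$$\mathbb E\|x^k-x_\star\|^2\le\rho^k\|x_\star\|^2+\frac{k\rho^k}{\|A\|_F^2}\|Ax_\star\|^2.\tag{1.3}$$

Call $A$ *flat* if $\sigma_1=\sigma_r$. For flat matrices (1.3) is an equality, so no better analysis can remove the factor $k$. We ask whether a better algorithm can. Define the *prefactor* of a method with output $x$ after $k$ iterations as
$$C_k=\sup\frac{\mathbb E\|x-x_\star\|^2}{\rho^k\|x_\star\|^2}.$$
The supremum is over flat matrices of rank $r$ and any size, and over all $b$ with $x_\star\ne0$. The bounds (1.2) and (1.3) correspond to $C_k=2-\rho^k$ and $C_k=1+k/r$. Table 1 shows that each is optimal for a natural class of methods, and that memory separates the two.

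**Table 1.** *Best prefactor in each class. The classes are defined in the sections indicated. In the two middle rows, $r\to\infty$ and $2\le s=o(r)$.*

| class of methods | best $C_k$ | range of $k$ |
|---|---|---|
| linear (section 2) | $1+k/r$ | all $k$ |
| inner-product, $s$ vectors (section 3) | $(1+o(1))(1+k/r)$ | $o(r\sqrt{r/s})$ |
| span, $s$ vectors (section 5) | $(1+o(1))(1+\min\{k/r,\ln(r/s)\})$ | $o(r^2/s)$ |
| unrestricted (section 4) | $2-\rho^k$ | all $k$ |

Earlier sharpness results for these iterations concern a fixed algorithm [5, 13, 14]. Lower bounds for whole classes of algorithms are known for queries to entries of $b$ [7], for matrix-vector products [2], and for a single stream of consistent Gaussian equations with bounded memory [11, 12]. They count queries up to a constant factor, which is too coarse to distinguish $k\rho^k$ from $\rho^k$. We know of no earlier lower bound that makes this distinction for a class of algorithms.

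*Main contributions.* We prove the four lower bounds in Table 1. In particular, on flat matrices no prescribed relaxation, momentum, or averaging improves the worst-case error of REK-S at any step. We also prove, for every matrix, the relative error bounds $2\rho^k$ for an unrestricted method and $(3+k\mu)\rho^k$ for a span method with one vector. A span method with $2\le s\le r$ vectors that is given $A^TA$ achieves $(8+\ln(r/s))\rho^k$. By comparison, (1.3) gives $(1+\kappa^2k\mu)\rho^k$. These three methods serve to show sharpness, and their iterations cost more than those of REK.

*Organization of the paper.* Section 2 recalls REK-S and treats linear methods. Section 3 allows adaptive coefficients. Section 4 treats unrestricted methods, and section 5 gives the tradeoff between memory and error. Section 6 evaluates the bounds on an example, and section 7 concludes.

*Notation and preliminaries.* Vector norms are Euclidean, $e_j$ is a coordinate vector, $\preceq$ is the semidefinite order, and $u_+=\max\{u,0\}$. We write $d(v,\mathcal Y)$ for the distance from $v$ to a subspace $\mathcal Y$, and $[B_1;\dots;B_L]$ for a vertical stack of matrices. Arithmetic is exact and all rules are measurable. Methods may know $m$, $n$, $k$, and the singular values. The lower bounds in sections 3–5 are averages over random inputs, so they also cover methods with internal randomness.

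The Kaczmarz step for the right-hand side $f$ is
$$K_i(x,f)=x-\frac{\tilde a_i^Tx-f_i}{\|\tilde a_i\|^2}\tilde a_i .$$
The following estimate is the basic step in [4, 15].

**Lemma 1.1.** *If $x\in\operatorname{range}(A^T)$, $f\in\operatorname{range}(A)$, and $i$ is a sampled row index, then*
$$\mathbb E\|K_i(x,f)-x_\star\|^2\le\rho\|x-x_\star\|^2+\|f-Ax_\star\|^2/\|A\|_F^2,$$
*with equality if $A$ is flat.*

*Proof.* The error is the sum of the orthogonal vectors $(I-\tilde a_i\tilde a_i^T/\|\tilde a_i\|^2)(x-x_\star)$ and $(f-Ax_\star)_i\,\tilde a_i/\|\tilde a_i\|^2$. Average their squared norms. ∎

**Lemma 1.2.** *Let $\mathcal Y\subset\mathbb R^r$ have dimension $q$, and let $\eta_1,\dots,\eta_\ell$, $\ell\le r-q$, be independent and uniform on the unit sphere. Then*
$$\mathbb E\,d(v,\mathcal Y+\operatorname{span}\{\eta_1,\dots,\eta_\ell\})^2=\Big(1-\frac{\ell}{r-q}\Big)d(v,\mathcal Y)^2 .$$

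*Proof.* The projections of the $\eta_t$ onto $\mathcal Y^\perp$ span a uniformly distributed $\ell$-dimensional subspace of $\mathcal Y^\perp$. ∎

## 2. Randomized extended Kaczmarz and linear methods

Algorithm 1 is REGS-E with the zero start. REK-S stores $z^t=b-Ay^t$ in place of $y^t$ and produces the same $x^t$; compare [6].

> **Algorithm 1.** REK-S and REGS-E [4]
>
> Initialize $x^0=y^0=0$
>
> **for** $t=1,\dots,k$ **do**
>
> $\qquad$ Set $y^t=y^{t-1}+\dfrac{a_{j_t}^T(b-Ay^{t-1})}{\|a_{j_t}\|^2}e_{j_t}$
>
> $\qquad$ Set $x^t=K_{i_t}(x^{t-1},Ay^t)$

By [4, Theorem 3.1 and Remark 3.5], $\mathbb E\|Ay^t-Ax_\star\|^2\le\rho^t\|Ax_\star\|^2$, with equality for flat $A$. Lemma 1.1 then gives a recurrence $\varepsilon_t\le\rho\varepsilon_{t-1}+c\rho^t$. Its forcing terms sum to $ck\rho^k$, which yields (1.3), whereas [4] sums them to $c\rho^k\sum_{l<k}\rho^l$. For $A=I_2$ and $k=2$, the relative mean square error is $1/2$ and (1.2) would give $7/16$.

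To define a larger class, split iteration $t$ into half-steps $2t-1$ and $2t$. In these half-steps a *linear method* forms, respectively, finitely many column corrections and row corrections
$$\frac{a_{j_t}^T(\beta b-Av)}{\|a_{j_t}\|^2}e_{j_t},\qquad\frac{\beta b_{i_t}-\tilde a_{i_t}^Tv}{\|\tilde a_{i_t}\|^2}\tilde a_{i_t}.\tag{2.1}$$
Here $\beta$ is a scalar and $v$ is a linear combination of corrections from earlier half-steps. The output is a linear combination of the row corrections. All coefficients may depend on $A$, $t$, and $k$, but not on $b$ or on the sampled indices.

This class contains REK and REGS. It also allows arbitrary relaxation schedules, momentum of any depth, iterate averaging, and feedback from the rows to the columns. In particular, either stage may use the accelerated recurrence of [8], as suggested at the end of [4].

**Theorem 2.1.** *Let $A$ be flat, with no zero rows and $2\le r<m$. Let $x$ be the output of a linear method, and let $x^k$ be generated by Algorithm 1 with the same indices. Then one of the following holds.*

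1. *For each $x_\star$, the error $\mathbb E\|x-x_\star\|^2$ is unbounded over the vectors $b$ with $A^\dagger b=x_\star$.*
2. *For every $b$,*
$$\mathbb E\|x-x_\star\|^2=(1+k\mu)\rho^k\|x_\star\|^2+\mathbb E\|x-x^k\|^2.\tag{2.2}$$

*Proof.* Scale $A$ and $b$ so that $\sigma_r=1$. Then $\Pi=A^TA$ is the orthogonal projector onto the row space, and we work in that space. Let $Q_{2t-1}$ and $Q_{2t}$ be the orthogonal projectors onto the lines through $\Pi e_{j_t}$ and $\tilde a_{i_t}$. They are independent, and $\mathbb EQ_h=\mu I$.

Write $b=Ax_\star+b^\perp$, and set $\zeta_{2t-1}=0$ and $\zeta_{2t}=b^\perp_{i_t}\tilde a_{i_t}/\|\tilde a_{i_t}\|^2$. Then $\mathbb E\zeta_{2t}=0$ and $\mathbb E\|\zeta_{2t}\|^2=\mu\|b^\perp\|^2$. The image under $\Pi$ of a correction (2.1) in half-step $h$ is $Q_h(\beta x_\star-\Pi v)+\beta\zeta_h$. By induction,
$$x=\sum_\omega\alpha_\omega\,Q_{h_p}\cdots Q_{h_2}(Q_{h_1}x_\star+\zeta_{h_1}).\tag{2.3}$$
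The sum is over the sets $\omega=\{h_1<\dots<h_p\}\subset\{1,\dots,2k\}$ with $h_p$ even, and the $\alpha_\omega$ are constants.

Suppose that $\alpha_\omega\neq0$ for some $\omega$ with $h_1$ even, and choose such an $\omega$ maximal under inclusion. Let $g$ be the part of (2.3) that is linear in $b^\perp$, and put
$$g_\omega=(Q_{h_p}-\mu I)\cdots(Q_{h_2}-\mu I)\zeta_{h_1}.$$
Each factor has mean zero. Hence $g_\omega$ is uncorrelated with every term of $g$ whose index set does not contain $\omega$. By maximality and $\mathbb E(Q_h-\mu I)Q_h=\mu\rho I$,
$$\mathbb E\,g_\omega^Tg=\alpha_\omega(\mu\rho)^{p-1}\mu\|b^\perp\|^2.$$
Since $m>r$, we may take $b^\perp\ne0$, and then $\mathbb E\|g\|^2>0$. Scaling $b^\perp$ gives the first alternative.

Otherwise $x$ is a linear combination, with constant coefficients, of the vectors
$$\Gamma=Q_{h_p}\cdots Q_{h_1}x_\star,\qquad h_1\text{ odd},\quad h_p\text{ even}.$$
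So is $x^k$, because its error is bounded independently of $b^\perp$. Put $w_t=x_\star-\Pi y^t$ and $u_t=x_\star-x^t$. Then
$$w_t=(I-Q_{2t-1})w_{t-1},\qquad u_t=(I-Q_{2t})u_{t-1}+Q_{2t}w_t.$$
We show that $\mathbb E\,u_k^T\Gamma=0$ for each such $\Gamma$.

First, $\mathbb E\,w_t^T\Gamma=0$ whenever $2t\ge h_p$. To see this, let $h$ be the largest odd index in $\Gamma$. Each projector with index above $h$ occurs at most once in $w_t^T\Gamma$, so averaging replaces it by a scalar. What remains contains the factor $(I-Q_h)Q_h=0$.

If $2t=h_p$, then $\Gamma=Q_{2t}\Gamma$, so $\mathbb E\,u_t^T\Gamma=\mathbb E\,w_t^T\Gamma=0$. If $2t>h_p$, then by induction
$$\mathbb E\,u_t^T\Gamma=\rho\,\mathbb E\,u_{t-1}^T\Gamma+\mu\,\mathbb E\,w_t^T\Gamma=0.$$
Thus $\mathbb E\,u_k^T(x-x^k)=0$. Since $\mathbb E\|u_k\|^2=(1+k\mu)\rho^k\|x_\star\|^2$, this proves (2.2). ∎

Since $\mu=1/r$, this gives the first row of Table 1. It also shows that the optimal output is unique.

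**Remark 2.2.** The bound extends to every list of singular values. Take $A=\operatorname{diag}(A_0,\sigma_1,\dots,\sigma_{r-1})$ with $A_0=\sigma_r(1,1)^T/\sqrt2$, and let $b$ be supported on the first two rows. Work in the row space of $A_0$, with $Q_h=0$ and $\zeta_h=0$ when the sample misses $A_0$. The same proof shows that no linear method has worst-case relative error below $(1+k\mu)\rho^k$.

**Remark 2.3.** Admitting column corrections in the output does not reduce $C_k$. For $A=L^{-1/2}[B,\dots,B]$, a vector in the row space consists of $L$ equal blocks, and column corrections alter at most $k$ of them. The squared error is therefore at least $1-k/L$ times what it is without these corrections, and $L$ is arbitrary.

## 3. Adaptive methods based on inner products

An *inner-product method with $s$ vectors* stores a list of vectors in $\mathbb R^m$ and a list in $\mathbb R^n$. There are $s$ vectors in total, all initially zero. In iteration $t$ it does the following.

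1. It appends $b,a_{j_t},e_{i_t}$ to the first list and $\tilde a_{i_t},e_{j_t}$ to the second.
2. It adds $i_t$, $j_t$, and all inner products within each list to a record of unlimited size.
3. It keeps $s$ vectors, each a linear combination of one of the lists. The coefficients are arbitrary functions of the record.

The output is a stored vector. REK-S is such a method with $s=2$. Exact line searches and momentum parameters computed from inner products are allowed. The proof below groups iterations into batches, a device familiar from memory lower bounds [11, 12].

**Theorem 3.1.** *If $r\ge100s$, every inner-product method with $s$ vectors satisfies*
$$C_k\ge\Big(1+\frac kr\Big)\exp\Big(-7\Big(1+\frac kr\Big)\sqrt{\frac sr}\Big).\tag{3.1}$$

*Proof.* **Step 1: reduction to $\mathbb R^r$.** Let $A=UV^T$ and $b=\sqrt L\,e_1$, where $\sqrt L\,U$ and $\sqrt L\,V$ are independent stacks of $L$ independent Haar orthogonal $r\times r$ matrices. Then $A$ is flat, and the indices are uniform and independent of $A$.

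Condition on indices for which $1,i_1,\dots,i_k$ lie in distinct blocks and $j_1,\dots,j_k$ lie in distinct blocks. This event has probability tending to $1$ as $L\to\infty$. The vectors
$$c=\sqrt L\,U^Te_1,\qquad\eta_t=\sqrt L\,U^Te_{i_t},\qquad\xi_t=\sqrt L\,V^Te_{j_t}$$
are then independent and uniform on the unit sphere, and $x_\star=Vc$. We have
$$a_{j_t}^Ta_{j_u}=\frac{\xi_t^T\xi_u}L,\quad\tilde a_{i_t}^T\tilde a_{i_u}=\frac{\eta_t^T\eta_u}L,\quad e_{i_t}^Ta_{j_u}=\tilde a_{i_t}^Te_{j_u}=\frac{\eta_t^T\xi_u}L,\quad b^Ta_{j_t}=\frac{c^T\xi_t}{\sqrt L},\quad b^Te_{i_t}=0.$$

Every stored vector has one of the forms
$$\lambda b+\sum\gamma_ua_{j_u}+\sum\theta_ue_{i_u},\qquad\sum\gamma_ue_{j_u}+\sum\theta_u\tilde a_{i_u},$$
with coefficients determined by the record. Attach to it the two vectors $\sum\gamma_u\xi_u$ and $\sum\theta_u\eta_u$. Let $Z_t$ be the list of the $2s$ attached vectors after iteration $t$. Let $\mathcal Z_t$ be their span, and let $\mathcal Y_t\subset\mathcal Z_t$ be the span of the $s$ attached vectors of the second kind. Then $\mathcal Y_t\subset\mathcal Y_{t-1}+\operatorname{span}\{\eta_t\}$.

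Let $H_t$ consist of the Gram matrices of $(Z_{u-1},\xi_u,\eta_u)$ and the numbers $c^T\xi_u$, for $u\le t$. By induction and the identities above, $H_t$ determines the record. Applying one orthogonal matrix to $c$ and to all $\xi_u,\eta_u$ preserves their joint law. It also leaves $H_t$ unchanged and rotates $Z_t$.

At least $L-k$ blocks contain none of the $j_t$. On each of them the output equals $L^{-1/2}h$ for one and the same $h\in\mathcal Y_k$. Hence
$$\|x-x_\star\|^2\ge(1-k/L)\,d(c,\mathcal Y_k)^2.\tag{3.2}$$

**Step 2: one batch.** Put $D_t=\mathbb E\,d(c,\mathcal Z_t)^2$ and $\Phi_t=\mathbb E\,d(c,\mathcal Y_t)^2$, so that $D_0=\Phi_0=1$. Set
$$\ell=\lceil\sqrt{rs}\,\rceil,\qquad p=r-2s-\ell,\qquad\alpha=\ell/p,\qquad\beta=s/p.$$
Let $\mathcal S=\mathcal Z_t+\operatorname{span}\{\xi_{t+1},\dots,\xi_{t+\ell}\}$, and write $c=\hat c+w$ with $\hat c\in\mathcal S$ and $w\perp\mathcal S$. By Lemma 1.2,
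$$W:=\mathbb E\|w\|^2\ge(1-\alpha)D_t.$$

Let $\mathcal G$ be generated by $H_t$, $Z_t$, $\hat c$, and the $\xi_u,\eta_u$ with $t<u\le t+\ell$. These $\eta_u$ are independent of $c$ and of the other generators. By the orthogonal invariance in Step 1, conditionally on $\mathcal G$ the vector $w$ is uniform on a sphere in $\mathcal S^\perp$, and $\dim\mathcal S^\perp\ge p$. Therefore every $\mathcal G$-measurable subspace $\mathcal V$ of dimension at most $q$ satisfies
$$\mathbb E\,d(c,\mathcal V)^2\ge\mathbb E\,d(\hat c,\mathcal V)^2+(1-q/p)W.\tag{3.3}$$

Within the batch $c^T\xi_u=\hat c^T\xi_u$, so $Z_{t+\ell}$ is $\mathcal G$-measurable. Taking $\mathcal V=\mathcal Z_{t+\ell}$ gives
$$D_{t+\ell}\ge(1-2\beta)(1-\alpha)D_t.$$
Next, Lemma 1.2 and $\mathcal Y_t\subset\mathcal S$ give
$$\mathbb E\,d(\hat c,\mathcal Y_{t+\ell})^2\ge(1-\alpha)\,\mathbb E\,d(\hat c,\mathcal Y_t)^2=(1-\alpha)(\Phi_t-W).$$
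Taking $\mathcal V=\mathcal Y_{t+\ell}$ in (3.3), we obtain
$$\Phi_{t+\ell}\ge(1-\alpha)\Phi_t+(\alpha-\beta)W\ge(1-\alpha)\big(\Phi_t+(\alpha-\beta)D_t\big).$$

**Step 3: all batches.** With $\gamma=1-\alpha-2\beta$, induction on $N$ yields
$$D_{N\ell}\ge\gamma^N,\qquad\Phi_{N\ell}\ge\gamma^N\big(1+N(\alpha-\beta)\big).$$
Take $N=\lceil k/\ell\rceil$, and let the method ignore the samples after iteration $k$. Then $\Phi_k=\Phi_{N\ell}$.

Write $\tau=k/r$ and $\delta=\sqrt{s/r}\le1/10$. We have $s\le\delta\ell$ and $\ell\le1.1\delta r$, so
$$-\ln\gamma\le\frac{\ell+2s}{r-2\ell-4s}\le\frac\ell r\cdot\frac{1+2\delta}{1-2.6\delta}\le\frac\ell r(1+7\delta).$$
Since $N\ell/r\le\tau+1.1\delta$, it follows that $\gamma^N\ge e^{-\tau-7\delta\tau-2\delta}$. Also,
$$1+N(\alpha-\beta)\ge1+\tau(1-\delta)\ge(1+\tau)e^{-2\delta}.$$
Multiply these two bounds, use $e^{-\tau}\ge\rho^k$, and let $L\to\infty$ in (3.2). ∎

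## 4. Unrestricted methods

An *unrestricted method* outputs any function of $b$, the row and column norms, and the sampled rows and columns with their indices.

Dumitrescu [6] advocated completing the column steps before starting the row steps. For that order, Lemma 1.1 with $f=Ay^k$ gives exactly (1.2). So (1.2) is attainable if the sampled rows can be kept for later use. We now show that for flat matrices nothing better is possible.

**Theorem 4.1.** *Fix $\sigma_1\ge\dots\ge\sigma_r>0$. Over the systems with these nonzero singular values, every unrestricted method satisfies*
$$\sup\ \mathbb E\|x-x_\star\|^2/\|x_\star\|^2\ge(2-\rho^k)\rho^k.$$

*Proof.* Scale so that $\sigma_r=1$. With independent random signs $\epsilon,\epsilon_1,\dots,\epsilon_L$, put
$$u=\frac{(\epsilon,1,\dots,1)^T}{\sqrt L},\qquad v=\frac{(\epsilon_1,\dots,\epsilon_L)^T}{\sqrt L}\quad\text{in }\mathbb R^L.$$
Let $A=\operatorname{diag}(uv^T,\sigma_1,\dots,\sigma_{r-1})$ and $b=\sqrt L\,e_1$. Then $x_\star=[\epsilon v;0]$ has norm one. The row and column norms, and hence the indices, are independent of the signs.

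With probability $\rho^k$, no row of the first block is sampled. At least $L-k$ of the $\epsilon_j$ are then unobserved, and the conditional mean square error is at least $1-k/L$.

Now consider the event that some row of the first block is sampled, row 1 is not, and no column of the first block is. It has probability at least $(1-\rho^k-k/L)\rho^k$. On this event $\epsilon$ is independent of $v$ and the data, so the conditional mean square error is at least $1$.

The two events are disjoint. Add their contributions and let $L\to\infty$. ∎

For general matrices the prefactor in (1.2) can be close to $1+\kappa^2$. To remove this dependence, let $f_t$ be the orthogonal projection of $b$ onto $\operatorname{span}\{a_{j_1},\dots,a_{j_t}\}$.

> **Algorithm 2.** Column projection followed by Kaczmarz
>
> Store the $k$ sampled rows and columns, compute $f_k$, and set $x^0=0$
>
> **for** $t=1,\dots,k$ **do** set $x^t=K_{i_t}(x^{t-1},f_k)$

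Work in $\operatorname{range}(A)$, where $M=AA^T/\|A\|_F^2\succeq\mu I$. Let $P_t$ project onto the orthogonal complement of the first $t$ sampled columns, and put
$$N_t=\operatorname{rank}P_t,\qquad\Delta_t=\frac{\|P_tAx_\star\|^2}{\|A\|_F^2}=\frac{\|f_t-Ax_\star\|^2}{\|A\|_F^2}.$$
Resolvents like the one in the next lemma approximate expected projections for sub-Gaussian sketches [3]. Our use of Jensen's inequality for the expected residual follows [1].

**Lemma 4.2.** *Let $G_t=I+\mu^{-1}(\rho^{-t}-1)M$. Then $\mathbb EP_t\preceq G_t^{-1}$, and consequently*
$$\mathbb E\Delta_t\le\frac{\mu\rho^t}{1-\rho^t+\rho^t/\kappa^2}\|x_\star\|^2.\tag{4.1}$$

*Proof.* The case $t=0$ is clear. For $t\ge1$, put $P=P_{t-1}$, $R=\mathbb EP$, $B=M-\mu I\succeq0$, and $u=a_{j_t}/\|a_{j_t}\|$. Since $\|Pu\|\le1$, we have $P_t\preceq P-Puu^TP$. Moreover $\mathbb Euu^T=M$ and $\mathbb E(P-R)B(P-R)\succeq0$. Hence
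$$\mathbb EP_t\preceq\rho R-\mathbb E\,PBP\preceq\rho R-RBR\preceq\rho(R-RBR).$$

The induction hypothesis $R\preceq G_{t-1}^{-1}$ implies $R^{1/2}G_{t-1}R^{1/2}\preceq I$, and so $RG_{t-1}R\preceq R$. Let $H=G_{t-1}+B$, which equals $\rho G_t$. Expanding $(H^{-1}-R)H(H^{-1}-R)\succeq0$ gives
$$H^{-1}\succeq2R-RHR\succeq R-RBR.$$
Thus $\mathbb EP_t\preceq\rho H^{-1}=G_t^{-1}$.

It follows that $\mathbb E\Delta_t$ is at most $\|x_\star\|^2$ times the largest value of $\lambda/(1+\mu^{-1}(\rho^{-t}-1)\lambda)$ over the eigenvalues $\lambda$ of $M$. This value occurs at $\lambda=\kappa^2\mu$, which gives (4.1). ∎

**Theorem 4.3.** *For every $A$ of rank at least two and every $b$, Algorithm 2 satisfies*
$$\mathbb E\|x^k-x_\star\|^2\le\Big(1+\frac{1-\rho^k}{1-\rho^k+\rho^k/\kappa^2}\Big)\rho^k\|x_\star\|^2\le2\rho^k\|x_\star\|^2.$$

*Proof.* Condition on the columns, apply Lemma 1.1 $k$ times, and average. The mean square error is at most $\rho^k\|x_\star\|^2+\mu^{-1}(1-\rho^k)\,\mathbb E\Delta_k$. Now use (4.1). ∎

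**Remark 4.4.** Theorems 4.1 and 4.3 agree when $\kappa=1$. For every list of singular values they place the minimax relative error between $2\rho^k-\rho^{2k}$ and $2\rho^k$.

## 5. Span methods and limited memory

We now limit only the number of vectors from which the output is built. This is a limited-memory form of the linear span assumption in optimization [10]. A *span method with $s$ vectors* chooses subspaces
$$\mathcal X_0=\{0\},\qquad\mathcal X_t\subset\mathcal X_{t-1}+\operatorname{span}\{\tilde a_{i_t},e_{j_t}\},\qquad\dim\mathcal X_t\le s,$$
and outputs a vector of $\mathcal X_k$. Each choice may be any function of $b$, of $A^TA$, and of all rows, columns, and indices sampled so far. Every inner-product method is a span method with the same $s$.

We need a finite version of Lemma 1.2.

**Lemma 5.1.** *Let $1\le s\le r-2$ and $0<\tilde\rho<1-1/(r-s)$. For all large $L$ there are orthogonal $r\times r$ matrices $O_1,\dots,O_L$ with the following property. If $\eta^T$ is a uniformly chosen row of $[O_1;\dots;O_L]$, then*
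$$\mathbb E\,d(v,\mathcal Y+\operatorname{span}\{\eta\})^2\ge\tilde\rho\,d(v,\mathcal Y)^2$$
*for every $v$ and every subspace $\mathcal Y$ of dimension at most $s$.*

*Proof.* Draw an infinite sequence of independent Haar matrices. By the strong law of large numbers, the distribution of $\eta$ almost surely converges weakly to the uniform distribution as $L\to\infty$. Fix such a sequence.

It suffices to treat unit vectors $v\perp\mathcal Y$. Let $P$ project onto $\mathcal Y^\perp$. For $\theta>0$,
$$d(v,\mathcal Y+\operatorname{span}\{\eta\})^2\ge\frac{\|P\eta\|^2-(v^T\eta)^2}{\|P\eta\|^2+\theta}.$$
For fixed $\theta$, the right-hand sides form a bounded equicontinuous family of functions of $\eta$. Their means therefore converge, uniformly in $(P,v)$, to their spherical means. The latter depend only on $\theta$ and $\dim\mathcal Y$. By Lemma 1.2 they all exceed $\tilde\rho$ when $\theta$ is small. ∎

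**Theorem 5.2.** *If $1\le s\le r-2$, every span method with $s$ vectors satisfies*
$$C_k\ge1+\Big(1-\frac{s}{(r-1)(r-s)}\Big)^k\ \frac1r\sum_{t=0}^{k-1}\Big(1-\frac{s}{r\rho^t}\Big)_+.\tag{5.1}$$

*Proof.* Take $\tilde\rho$ and $O_1,\dots,O_L$ as in Lemma 5.1, with $L>k$. For $c$ uniform on $\{\pm1\}^r$, let
$$U=\frac{[\operatorname{diag}(c);O_1;\dots;O_L]}{\sqrt{L+1}},\qquad V=\frac{[I_r;\dots;I_r]}{\sqrt L},\qquad A=UV^T,\qquad b=\sqrt{L+1}\sum_{l=1}^re_l,$$
where $V$ has $L$ blocks. Then $A$ is flat, $x_\star=Vc$, and $\|x_\star\|^2=r$. Neither $b$ nor $A^TA=VV^T$ depends on $c$, and the indices are uniform.

Condition on the event that no row of the first block is sampled. Its probability is at least $1-k/L$. The sampled rows are then multiples of $V\eta_t$, where the $\eta_t$ are independent and distributed as in Lemma 5.1. They carry no information about $c$. Each sampled column reveals one uniformly chosen entry of $c$.

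Let $c^t$ be $c$ with the entries not revealed by time $t$ set to zero. The expected number of unrevealed entries is $r\rho^t$. Given the history, they are independent random signs.

Since $L>k$, each vector of $\mathcal X_t$ is uniquely the sum of a vector $Vh$ and a combination of $e_{j_1},\dots,e_{j_t}$. These vectors $h$ form a subspace $\mathcal Y_t$, determined by the history, with
$$\dim\mathcal Y_t\le s,\qquad\mathcal Y_t\subset\mathcal Y_{t-1}+\operatorname{span}\{\eta_t\}.$$

Put $\phi_t=\mathbb E\,d(c^t,\mathcal Y_t)^2$. A newly revealed sign has conditional mean zero, so
$$\mathbb E\,d(c^t,\mathcal Y_{t-1})^2=\phi_{t-1}+\frac1r\,\mathbb E\sum_{l:\,c^{t-1}_l=0}d(e_l,\mathcal Y_{t-1})^2\ge\phi_{t-1}+\Big(\rho^{t-1}-\frac sr\Big)_+ .$$
The inequality holds because the sum is nonnegative and the projector onto $\mathcal Y_{t-1}$ has trace at most $s$.

The vector $\eta_t$ is independent of $(c^t,\mathcal Y_{t-1})$. Lemma 5.1 therefore gives $\phi_t\ge\tilde\rho\,\mathbb E\,d(c^t,\mathcal Y_{t-1})^2$, and hence
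$$\phi_k\ge\sum_{t=0}^{k-1}\tilde\rho^{\,k-t}\Big(\rho^t-\frac sr\Big)_+\ge\tilde\rho^{\,k}\sum_{t=0}^{k-1}\Big(1-\frac s{r\rho^t}\Big)_+,$$
where the last step uses $\tilde\rho\le\rho$.

Let $h\in\mathcal Y_k$ correspond to the output. As in (3.2), $\|x-x_\star\|^2\ge(1-k/L)\|h-c\|^2$. Averaging over the unrevealed signs gives
$$\mathbb E\|h-c\|^2=\mathbb E\|h-c^k\|^2+r\rho^k\ge\phi_k+r\rho^k.$$
Divide by $r\rho^k$, let $L\to\infty$, and then let $\tilde\rho\uparrow1-1/(r-s)$. In the limit $\tilde\rho/\rho=1-s/((r-1)(r-s))$, which proves (5.1). ∎

The sum in (5.1) stops growing near $k=r\ln(r/s)$. We show next that the best prefactor does too. Once the sampled columns miss fewer than $s$ dimensions, the method can prepare for every possible value of $f_k$ at once.

**Lemma 5.3.** *In the notation of section 4,*
$$\mathbb E[(N_t-1)\Delta_t]\le\rho^2\,\mathbb E[(N_{t-1}-1)\Delta_{t-1}].$$

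*Proof.* Condition on $P=P_{t-1}$, and write $N=N_{t-1}$, $z=PAx_\star/\|A\|_F$, and $u=a_{j_t}/\|a_{j_t}\|$. If $N\le1$, both quantities vanish.

Let $N\ge2$. If $Pu\ne0$, then $N_t=N-1$ and $\Delta_t\le\|z\|^2-(u^Tz)^2$. If $Pu=0$, nothing changes and $u^Tz=0$. In both cases
$$(N_t-1)\Delta_t\le(N-1)\|z\|^2-\|Pu\|^2\|z\|^2-(N-2)(u^Tz)^2.$$
We have $\mathbb E\|Pu\|^2\ge\mu N$ and $\mathbb E(u^Tz)^2\ge\mu\|z\|^2$. The right-hand side thus has mean at most $(1-2\mu)(N-1)\|z\|^2$, and $1-2\mu\le\rho^2$. ∎

Let $t_1$ be the least integer with $\rho^{t_1}\le1/2$. Since $\rho\ge1/2$, we have $\rho^{t_1}>1/4$.

> **Algorithm 3.** Kaczmarz with a deferred right-hand side
>
> Set $x^t=0$ for $t<t_1$
>
> **for** $t=t_1,\dots,k$ **do**
>
> $\qquad$ Set $x^t=K_{i_t}(x^{t-1},f_t)$ if $N_t\ge s$, and $x^t=K_{i_t}(x^{t-1},f_k)$ otherwise

Although $f_k$ is unknown at time $t$, the output can be computed without revisiting any row.

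**Theorem 5.4.** *Let $A$ have rank $r\ge2$, and let $b$ be arbitrary. For $2\le s\le r$, the output of Algorithm 3 is computed by a span method with $s$ vectors, and*
$$\mathbb E\|x^k-x_\star\|^2\le\big(8+\ln(r/s)\big)\rho^k\|x_\star\|^2.\tag{5.2}$$
*The variant that uses $f_t$ for every $t\ge t_1$ is a span method with one vector. It does not need $A^TA$, and it satisfies*
$$\mathbb E\|x^k-x_\star\|^2\le(3+k\mu)\rho^k\|x_\star\|^2.\tag{5.3}$$

*Proof.* We first give the implementation. Let $T$ be the first $t\ge t_1$ with $N_t<s$. Until then one vector suffices. If $T\le k$, use $A^TA$ to compute a basis $w_1,\dots,w_{N_T}$ of
$$\{w\in\operatorname{range}(A^T):\ e_{j_u}^TA^TAw=0\text{ for }u\le T\}.$$
The vectors $Aw_l$ form a basis of $\operatorname{range}(P_T)$, so $f_k=f_T+\sum_l\theta_lAw_l$ for some $\theta_l$.

From time $T$ on, update the main vector with right-hand side $f_T$. Also update $N_T\le s-1$ further vectors, starting from zero, with right-hand sides $Aw_l$. These updates need only the entries $\tilde a_{i_t}^Tw_l$.

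At time $k$ we know a vector $y$ with $f_k-f_T=Ay$. The equation $A^TA(y-\sum_l\theta_lw_l)=0$ then determines the $\theta_l$. Since $K_i$ is linear in $(x,f)$, the corresponding combination of the stored vectors is $x^k$.

For the error bounds, take $\|x_\star\|=1$. If $k<t_1$, the error is $1<2\rho^k$, so let $k\ge t_1$. For $t\ge t_1$, (4.1) gives
$$\mathbb E\Delta_t\le\frac{\mu\rho^t}{1-\rho^t}\le\mu\rho^t(1+2\rho^t).$$
The rows are independent of all the columns, so Lemma 1.1 applies conditionally on the columns. For the one-vector variant, it bounds the mean square error by
$$\rho^{k-t_1+1}+\rho^k\mu\sum_{t=t_1}^k(1+2\rho^t)\le(2+k\mu+1)\rho^k.$$
This is (5.3).

For Algorithm 3, the same lemma gives
$$\mathbb E\|x^k-x_\star\|^2\le2\rho^k+\frac{1-\rho^k}{\mu}\,\mathbb E\Delta_k+\sum_{t=t_1}^k\rho^{k-t}\,\mathbb E[\Delta_t\mathbf 1_{N_t\ge s}].$$
The middle term is at most $\rho^k$. Applying Lemma 5.3 from time $t_1$ onward gives
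$$\mathbb E[\Delta_t\mathbf 1_{N_t\ge s}]\le\frac{r-1}{s-1}\,\rho^{2(t-t_1)}\,2\mu\rho^{t_1}\le\frac{16r}s\,\mu\rho^{2t}.$$
The last sum, divided by $\rho^k$, is therefore at most
$$\mu\sum_{t\ge t_1}\min\Big\{1+2\rho^t,\frac{16r}s\rho^t\Big\}\le1+\int_0^\infty\min\Big\{1,\frac{16r}se^{-u}\Big\}du=2+\ln\frac{16r}s.$$
Since $5+\ln16<8$, this proves (5.2). ∎

**Corollary 5.5.** *Let $r\to\infty$, with $2\le s=o(r)$ and $k=o(r^2/s)$. The infimum of $C_k$ over span methods with $s$ vectors is*
$$(1+o(1))\big(1+\min\{k/r,\ \ln(r/s)\}\big).$$

*Proof.* Put $\Lambda=\ln(r/s)$, which tends to infinity. Algorithms 1 and 3 give the upper bound $\min\{1+k/r,\,8+\Lambda\}$.

In (5.1), the $k$th power tends to $1$. Fix $\epsilon\in(0,1)$. Since $\rho^{-t}\le e^{t/(r-1)}$, each summand with $t\le(1-\epsilon)(r-1)\Lambda$ is at least $1-e^{-\epsilon\Lambda}=1-o(1)$. There are at least $\min\{k,(1-\epsilon)(r-1)\Lambda\}$ such summands. Since $\epsilon$ is arbitrary, the lower bound follows. ∎

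**Remark 5.6.** For $k=r$ and $s=o(r)$, the right-hand side of (5.1) tends to $2$, while $2-\rho^k$ tends to $2-1/e$. A span method therefore needs $\Omega(r)$ vectors to satisfy (1.2) at $k=r$.

## 6. Numerical values

Table 2 evaluates the bounds for $r=10^6$ and $s=4$. The entries are computed from the formulas, without simulation, and are truncated to two decimals.

**Table 2.** *Prefactors for $r=10^6$ and $s=4$.*

| $k/r$ | 1 | 5 | 10 | 20 |
|---|---|---|---|---|
| REK-S, the best linear method | 2 | 6 | 11 | 21 |
| lower bound (3.1), inner-product methods | 1.94 | 5.51 | 9.42 | 15.65 |
| lower bound (5.1), span methods | 1.99 | 5.99 | 10.91 | 12.42 |
| best unrestricted method | 1.63 | 1.99 | 1.99 | 1.99 |

At $k=10r$, no span method with four vectors improves the worst-case mean square error of REK-S by one percent. Storing all the samples improves it by a factor of about $5.5$.

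## 7. Conclusion

On flat matrices, the two bounds proposed for REK-S and REGS-E mark two different limits. The bound (1.3) is exactly optimal for linear methods, and it is optimal to leading order for inner-product methods in the range of Table 1. The bound (1.2) fails for these algorithms, but it is the exact limit of what the samples allow. For span methods with $2\le s=o(r)$ vectors and $k=o(r^2/s)$, the best prefactor follows $1+k/r$ until it reaches about $\ln(r/s)$.

These results count memory in vectors, not bits. They do not cover adaptive choices of rows and columns, or systems whose residual is known to be small. The best prefactors of the two limited-memory classes for larger $k$ remain open.
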